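\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\N}{\mathcal N}

\title{\bf On the Distance at Which Undirected Synchronization Networks Become Propagation Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a scalar consensus network, the response at a node never exceeds the largest response on a cutset that separates the node from the input. Higher-order agents can violate this inequality. We determine when, and how far beyond the cutset, it is restored with constant exactly one. The setting is identical single-input single-output linear agents that synchronize on every connected undirected graph obeying a fixed bound on weighted degrees. For frequency responses and cutsets of $m$ vertices, the worst-case distance is $1$, $\Theta(\log m)$ or infinite, according to the agent's shortage of passivity. For output energy under arbitrary inputs, the distance is finite for the same agents, but it can also be $\Theta(m)$. An explicit Nyquist test separates the logarithmic and linear regimes, apart from a tangency case. For agents whose only imaginary-axis pole is a single integrator, the inequality holds in all $L_r$ norms up to a factor that tends to one with distance. No bound depends on the size of the network. As an application, the strongest forced oscillation in a heterogeneous linear swing network with damping at every node is shown to occur within an explicit distance of its source.
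\end{abstract}

\section{Introduction}

Whether a local disturbance grows as it travels through a network has long been studied for chains, under the name of string stability \cite{seiler,studli}. Sarker and Roy \cite{sr} found a form of the question that suits arbitrary graphs. They proved that the input-output metrics of a scalar consensus model do not increase across vertex cutsets, and they proposed this property as a definition of propagation stability. They left open how it depends on the agent and the graph when agents have higher-order dynamics. Roy, Sarker and Xue \cite{rsx} then gave a sufficient condition: each agent, with its local feedback loop closed, should have gain at most one. This condition excludes lightly damped agents, for which \cite{rsx} notes that network-wide amplification remains a possibility. For swing networks, decay with distance is known in the high-frequency limit \cite{zt}, while at resonance the largest oscillation need not be at the source \cite{huang}. For chains, the notion of eventual string stability tolerates amplification along an initial segment (see \cite[Remark 2.5]{studli}).

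This article treats undirected networks in which the condition of \cite{rsx} fails. We consider identical single-input single-output agents that synchronize on all connected graphs obeying a given degree bound. If the real part of the agent's frequency response is bounded below, however negative the bound, then amplification is confined to a layer next to the cutset. Beyond the layer, the cutset inequalities for frequency response and energy hold exactly. If the real part is unbounded below, no such layer exists. We find the order of the layer's worst-case thickness, with one borderline case left open for energy. To our knowledge, no exact cutset inequality valid on all undirected graphs was previously available outside the condition of \cite{rsx}.

The main difficulty is at frequencies near a pole of the agent, such as low frequencies for an agent with an integrator. The usual exponential decay estimate \cite{ct} is useless there, since its rate tends to zero and its prefactor diverges. We work instead in a spatial $\ell_p$ norm whose exponent $p$ tends to infinity as the pole is approached, at a rate that keeps all constants fixed. Two applications follow the main results, one to forced oscillations and one to sensor placement.

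\section{Model and Goals}

Let $\Gamma$ be a finite connected undirected graph with edge weights $a_{il}=a_{li}>0$, and put $a_{il}=0$ for distinct non-adjacent vertices. Node $i$ may have a leakage $\gamma_i\ge0$. We normalize the degree bound as $\gamma_i+\sum_{l\ne i}a_{il}\le1$; any other bound can be absorbed into the agent's gain. Set $a_{ii}=1-\gamma_i-\sum_{l\ne i}a_{il}$. Then $A=[a_{il}]$ is symmetric and is stochastic or substochastic. Each node carries an agent with transfer function $G$, and an input $u$ enters at a source node $o$. From zero initial state,
\begin{equation}\label{model}
Y(s)=G(s)\big[(A-I)Y(s)+e_oU(s)\big].
\end{equation}
The vector of transfer functions from $u$ to the outputs $y_i$ is
\[
H(s)=(z(s)I-A)^{-1}e_o,\qquad z(s)=1+1/G(s).
\]
The scalar model of \cite{sr} has the same form, with $z$ running over the unit circle.

Throughout, $G$ is nonzero, real rational and strictly proper, and
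\begin{equation}\label{sync}
1+\mu G(s)\neq0\qquad\text{for }\Re s\ge0,\quad 0<\mu\le2.
\end{equation}
This is the standard condition for synchronization on all the graphs just described. Two objects derived from $G$ govern the results:
\[
\kappa=-\inf_\omega\Re G(j\omega),\qquad \N=\{z(j\omega):\omega\in\mathbb R,\ G(j\omega)\ne0\}.
\]
The infimum omits poles, and $\kappa\in[0,\infty]$ is the {\bf passivity shortage}. The curve $\N$ is a shifted inverse Nyquist plot, and is a closed subset of $\mathbb C$. By \eqref{sync} it can meet $[-1,1]$ only at $1$. It does so exactly when $G$ has a pole on the imaginary axis. Also, $\N$ avoids the open unit disc exactly when $\kappa\le1/2$, which is the condition of \cite{rsx}.

Let $q$ be a target vertex. A {\bf separating cutset} is a set $C$ of vertices, not containing $o$ or $q$, that meets every path from $o$ to $q$. Write $m=|C|$, let $d(\cdot,\cdot)$ count edges along shortest paths, and put $d=\min_{c\in C}d(q,c)$. The two inequalities of interest are
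\begin{align}
|H_q(j\omega)|&\le\max_{c\in C}|H_c(j\omega)|&&\text{whenever $j\omega$ is not a pole of $G$},\tag{F}\label{F}\\
\int_0^Ty_q^2\,dt&\le\max_{c\in C}\int_0^Ty_c^2\,dt&&\text{for all $T>0$ and all }u\in L_2[0,T].\tag{E}\label{E}
\end{align}
Inequality \eqref{F} also orders the infinite-horizon $L_2$ gains when they are finite. Inequality \eqref{E} is the one that defines propagation stability in \cite{rsx}.

\begin{definition}
The {\bf layer thickness} $R_F(m)$ is the least integer $R\ge1$ such that \eqref{F} holds for every network, source, target and separating cutset with $|C|\le m$ and $d\ge R$. It is infinite if there is no such integer. The thickness $R_E(m)$ is defined in the same way from \eqref{E}.
\end{definition}

Our goal is to determine $R_F$ and $R_E$, and then to treat other signal norms. The letter $K$ denotes positive constants that depend only on $G$ and may change from line to line. The constants in $\Theta(\cdot)$, which refers to $m\to\infty$, also depend only on $G$.

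\section{Main Results: Layer Thickness Analysis}

As in \cite{sr}, we first express the target's output through the outputs on the cutset. Let $Z$ be the component of $\Gamma\setminus C$ that contains $q$. Discarding vertices of $C$ with no neighbor in $Z$ changes neither $Z$ nor $d$, so we assume there are none. Let $A_Z$ be the principal submatrix on $Z$, and put $a_c=(a_{ic})_{i\in Z}$ and $\gamma=(\gamma_i)_{i\in Z}$. The matrix $A_Z$ has spectral radius below one, and
\begin{equation}\label{rows}
(I-A_Z)\mathbf 1=\gamma+\sum_{c\in C}a_c .
\end{equation}
The rows of \eqref{model} indexed by $Z$ give
\begin{equation}\label{rep}
Y_q(s)=\sum_{c\in C}F_c(z(s))Y_c(s),\qquad F_c(z)=e_q^T(zI-A_Z)^{-1}a_c .
\end{equation}
By \eqref{sync}, each $F_c(z(s))$ is stable and strictly proper. The series $F_c(z)=\sum_{k\ge d}z^{-k}e_q^TA_Z^{k-1}a_c$ and \eqref{rows} show that
\begin{equation}\label{neumann}
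|F_c(z)|\le|z|^{-d}F_c(1)\quad(|z|\ge1),\qquad\sum_cF_c(1)\le1 .
\end{equation}

For the lower bounds, note that the output of any one node can be prescribed to be any smooth signal that vanishes near $t=0$. One simply applies the inverse of its nonzero rational transfer function to obtain $u$. If we prescribe $y_o$, then all other outputs are stable filterings of it, for the same reason as in \eqref{rep}. Taking $y_o$ eventually sinusoidal and letting $T\to\infty$ shows that \eqref{E} implies \eqref{F}. Hence $R_E\ge R_F$.

The upper bounds rest on the next lemma. Its proof combines the two-point inequality behind the $L_p$ analyticity of symmetric Markov semigroups \cite{lp} with the exponential weights of Combes and Thomas \cite{ct}. Weighted estimates of this kind are also used to study $\ell_p$ spectra of graphs \cite{bhk}.

\begin{lemma}\label{lem1}
Let $Z\ni q$ and $C$ be disjoint vertex sets. For $i\in Z$ and $l\in Z\cup C$, let $w_{il}\ge0$ vanish unless $d(i,l)\le1$. Assume that $w$ is symmetric on $Z\times Z$, that $\sum_lw_{il}\le\mu_i$ for $i\in Z$, and that $\sum_{i\in Z}w_{ic}\le1$ for $c\in C$. Let complex numbers $x_l$ and $z_i$ satisfy
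\begin{equation}\label{eqn}
z_i\mu_ix_i=\sum_{l\in Z\cup C}w_{il}x_l\qquad(i\in Z).
\end{equation}
Suppose that $p\ge2$, $0<\beta\le1$, $h,\eta>0$ and $\phi\in\mathbb R$ satisfy
\begin{align}
\big|\cosh\big((1-2/p)\tau+\beta/p+j\phi\big)\big|&\le h\cosh\tau&&(\tau\ge0),\label{c1}\\
\Re(e^{j\phi}z_i)&\ge h+\eta/p&&(i\in Z).\label{c2}
\end{align}
Then
\[
\mu_q|x_q|^p\le\frac{e}{\eta h^{p-1}}\sum_{c\in C}e^{-\beta d(q,c)}|x_c|^p .
\]
\end{lemma}

\begin{proof}
Put $\theta_i=e^{-\beta d(q,i)}$ and $v_i=\theta_i^{1/p}x_i$. Multiply \eqref{eqn} by $e^{j\phi}\theta_i\bar x_i|x_i|^{p-2}$, sum over $Z$, and take real parts. The left side is at least $(h+\eta/p)\sum_i\mu_i|v_i|^p$.

On the right side, a pair of distinct vertices $i,l\in Z$ contributes $w_{il}$ times
\[
S=\Re\Big[e^{j\phi}\big(e^bv_l\bar v_i|v_i|^{p-2}+e^{-b}v_i\bar v_l|v_l|^{p-2}\big)\Big],\qquad e^b=(\theta_i/\theta_l)^{1/p}.
\]
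Here $|b|\le\beta/p$ whenever $w_{il}>0$. We claim that $S\le h(|v_i|^p+|v_l|^p)$. This is trivial if $v_iv_l=0$. Otherwise write $|v_i|^p=re^\tau$, $|v_l|^p=re^{-\tau}$ and $\psi=\arg(v_l\bar v_i)$. Conjugating the second term of $S$ gives
\[
S=2r\Re\big[e^{j\psi}\cosh\big((1-2/p)\tau+b+j\phi\big)\big].
\]
The quantity $|\cosh(\xi+j\phi)|^2=\cos^2\phi+\sinh^2\xi$ increases with $|\xi|$. So \eqref{c1} yields $S\le2rh\cosh\tau$, which is the claim.

A diagonal term equals $w_{ii}\cos\phi\,|v_i|^p$, and $\cos\phi\le h$ by \eqref{c1} at $\tau=0$. By Young's inequality, a term with $i\in Z$ and $c\in C$ is at most
\[
w_{ic}|v_i|^{p-1}\theta_i^{1/p}|x_c|\le w_{ic}\Big(h|v_i|^p+\frac{e^\beta\theta_c|x_c|^p}{ph^{p-1}}\Big).
\]
The right side is therefore at most $h\sum_i\mu_i|v_i|^p+\frac{e}{ph^{p-1}}\sum_c\theta_c|x_c|^p$. Subtract the first of these sums from both sides, and use $v_q=x_q$.
\end{proof}

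For $0<\varepsilon\le1$, define an open ellipse and its support function by
\[
\mathcal E_\varepsilon=\{x+jy:x^2+y^2/\varepsilon^2<1\},\qquad h_\varepsilon(\phi)=\sqrt{\cos^2\phi+\varepsilon^2\sin^2\phi}.
\]
The key step is to let a line tangent to this ellipse select the exponent $p$. The resulting constants are the same for all tangent lines, including those that touch arbitrarily close to $z=1$.

\begin{lemma}\label{lem2}
Let $w,\mu,x,z_i$ be as in Lemma \ref{lem1}. In place of \eqref{c1} and \eqref{c2}, suppose that $\sin\phi\ne0$ and $\Re(e^{j\phi}z_i)\ge h_\varepsilon(\phi)$ for all $i\in Z$. Then, with $p=2/\sin^2\phi$,
\begin{equation}\label{key}
\mu_q|x_q|^p\le\frac{16}{\varepsilon^2}\sum_{c\in C}e^{-\varepsilon d(q,c)}|x_c|^p .
\end{equation}
\end{lemma}

\begin{proof}
Take $\beta=\varepsilon$. Since $1-2/p=\cos^2\phi$ and $\sinh^2$ is convex,
\[
\cos^2\phi+\sinh^2\big((1-2/p)\tau+\varepsilon/p\big)\le\cos^2\phi\cosh^2\tau+\sin^2\phi\sinh^2(\varepsilon/2).
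\]
Also $\sinh^2(\varepsilon/2)\le0.28\varepsilon^2$. So \eqref{c1} holds with $h^2=\cos^2\phi+0.28\varepsilon^2\sin^2\phi$. Because $h_\varepsilon(\phi)\le2h$,
\[
h_\varepsilon(\phi)-h\ge\frac{0.72\varepsilon^2\sin^2\phi}{3h}=\frac{0.48\varepsilon^2}{hp},
\]
and \eqref{c2} holds with $\eta=0.48\varepsilon^2/h$. Finally $h^{p-2}\ge(1-2/p)^{p/2-1}\ge1/e$ for $p>2$, and $h^{p-2}=1$ for $p=2$. The constant in Lemma \ref{lem1} is thus at most $e^2/(0.48\varepsilon^2)<16/\varepsilon^2$.
\end{proof}

Unless stated otherwise, the lemmas are applied with $w_{il}=a_{il}$, $\mu_i=1$ and $z_i=z$. The values $x_c$ are then arbitrary, and $x_q=\sum_cF_c(z)x_c$. Lemma \ref{lem1} contains the usual Combes--Thomas bound
\begin{equation}\label{CT}
\sum_c|F_c(z)|^2\le6\delta^{-2}e^{-\delta d/2}\qquad\text{if }\dist(z,[-1,1])\ge\delta,\quad0<\delta\le1 .
\end{equation}
To obtain it, choose $\phi$ with $\Re(e^{j\phi}z)\ge|\cos\phi|+\delta$, and take $p=2$, $\beta=\delta/2$, $h=|\cos\phi|+\delta/2$, $\eta=\delta$ and $x_c=\overline{F_c(z)}$.

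\subsection{Frequency Responses}

The first theorem classifies all agents that satisfy \eqref{sync}. Part (i) is due to \cite{rsx} and is included for comparison.

\begin{theorem}\label{thmF}
\begin{enumerate}
\item[(i)] If $\kappa\le1/2$, then $R_F(m)=1$.
\item[(ii)] If $1/2<\kappa<\infty$, then $R_F(m)=\Theta(\log m)$. More precisely, $\N$ avoids $\mathcal E_\varepsilon$ for some $\varepsilon\in(0,1]$, and for any such $\varepsilon$ inequality \eqref{F} holds whenever
\begin{equation}\label{far}
\sum_{c\in C}e^{-\varepsilon d(q,c)}\le\varepsilon^2/16 .
\end{equation}
In particular, it holds whenever $d\ge\varepsilon^{-1}\log(16m/\varepsilon^2)$.
\item[(iii)] If $\kappa=\infty$, then $R_F(m)=\infty$ for every $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
At frequencies with $|z(j\omega)|\ge1$, inequality \eqref{F} follows from \eqref{neumann}. At zeros of $G$, both sides vanish. This proves (i).

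\emph{Upper bound in (ii).} Suppose that $z=1+\xi+j\upsilon\in\N\cap\mathcal E_\varepsilon$. Then $\xi<0$ and $\upsilon^2<2\varepsilon^2|\xi|$. The bound $\Re G\ge-\kappa$ reads $|\xi|\le\kappa(\xi^2+\upsilon^2)$, so $|\xi|>1/\kappa-2\varepsilon^2$. For small $\varepsilon$, the point $z$ therefore belongs to the closed set $\{z\in\N:|z-1|\ge1/(2\kappa)\}$. This set has positive distance from $[-1,1]$, whereas $z$ is within $\varepsilon$ of $[-1,1]$. Hence $\N\cap\mathcal E_\varepsilon=\emptyset$ for small $\varepsilon$.

Now let $z=z(j\omega)$ have $|z|<1$. Since $z\notin\mathcal E_\varepsilon$, there is a $\phi$ with $\Re(e^{j\phi}z)\ge h_\varepsilon(\phi)$, and $|z|<1$ forces $\sin\phi\neq0$. Apply Lemma \ref{lem2} to $x_i=H_i(j\omega)$. Under \eqref{far} it gives $|x_q|^p\le\max_c|x_c|^p$.

\emph{Lower bound in (ii).} Fix $z=z(j\omega)$ with $|z|<1$, and an integer $k\ge2$ with $\varrho=((k+1)|z|+1)/k<1$. Take a tree of depth $d$ rooted at $q$, in which every non-leaf vertex has $k$ children. Give the edges weight $1/(k+1)$ and use no leakage. Let $C$ be the set of $k^d$ leaves, and join each leaf to the source with weight $k^{-d}/2$. By symmetry, $H_i(j\omega)$ has a common value $x_n$ at depth $n$. With $x_{-1}=x_0$,
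\begin{equation}\label{tree}
(k+1)zx_n=kx_{n+1}+x_{n-1}\qquad(0\le n<d).
\end{equation}
Thus $|x_{n+1}|\le\varrho\max(|x_n|,|x_{n-1}|)$, and $|x_d|\le\varrho^{d/2}|x_0|$. Moreover $x_0\ne0$, since otherwise \eqref{tree} and the equation at a leaf would give $H(j\omega)=0$. So $R_F(k^d)>d$.

\emph{Proof of (iii).} Here $\Re G(j\omega)$ is unbounded below near some pole $j\omega_0$. Write $1/G(s)\sim b(s-j\omega_0)^\nu$ there. The image of the right half-plane under $1/G$ contains an initial piece of every ray whose argument differs from $\arg b$ by less than $\nu\pi/2$. By \eqref{sync}, either $\nu=1$, or $\nu=2$ and $b>0$. If $\nu=1$ and $b$ is real, then $\Re G(j\omega)$ is bounded near $\omega_0$, which is excluded. In the remaining cases, there is an $\alpha\in(0,1)$ such that $\lambda=1/G(j\omega)$ satisfies $\Re\lambda\le-\alpha|\lambda|$ as $\omega\to\omega_0$ from a suitable side.

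Put $\sigma=|\lambda|/\alpha$ and $z'=1+\lambda/\sigma$, so that $|z'|^2\le1-\alpha^2$. Choose $k$, depending only on $\alpha$, with $(k+1)\sqrt{1-\alpha^2}+1<k$. Given $d$, multiply the weights of the tree by $\sigma$, merge its leaves into one vertex $c$, and join $c$ to the source with weight $1/2$. For $\omega$ near enough to $\omega_0$, the factor $\sigma$ is small and the degree bound holds. The responses obey \eqref{tree} with $z'$ in place of $z$. So \eqref{F} fails at distance $d$ with $C=\{c\}$.
\end{proof}

\begin{remark}
Suppose that balls of radius $r$ in $\Gamma$ have at most $V(r)$ vertices, with $V$ subexponential, as in a lattice. The sum in \eqref{far} is then at most $\sum_{r\ge d}V(r)e^{-\varepsilon r}$. So one distance, depending only on $G$ and $V$, works for cutsets of every size.
\end{remark}

\begin{remark}
Symmetry cannot be dropped. A directed chain with unit weights amplifies by $|z|^{-d}$ beyond a single cutset vertex. On the other hand, the upper bounds in this section use only the equations on $Z$. They remain valid with any number of inputs outside $Z$, including inputs on $C$.
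\end{remark}

\subsection{Output Energy}

Inequality \eqref{E} does not follow from \eqref{F}, because the dominating cutset vertex can vary with frequency. We look for positive weights $\pi_c$, independent of frequency and summing to one, such that
\begin{equation}\label{Phi}
\Phi(z):=\sum_c|F_c(z)|^2/\pi_c\le1\qquad(z\in\N).
\end{equation}
This suffices. By \eqref{rep} and the Cauchy--Schwarz inequality, it gives $|Y_q|^2\le\sum_c\pi_c|Y_c|^2$ on the imaginary axis. Setting the signals $y_c$ to zero after time $T$ does not affect $y_q$ on $[0,T]$, so Parseval's theorem yields \eqref{E}. The pointwise inequality also orders the energies in any frequency band.

For $c\in C$ and $0\le\vartheta\le1$, let $g^{c,\vartheta}=(I-A_Z)^{-1}(a_c+\vartheta\gamma)$. By \eqref{rows} and the connectedness of $Z$, its entries lie in $(0,1]$. Unless stated otherwise, we use
\[
\pi_c=g^{c,1/m}_q .
\]
These weights sum to one, and $\pi_c\ge F_c(1)$. The next lemma says that a small cutset cannot make $|F_c(z)|$ much larger than $\pi_c$. Its last step is the classical resolvent bound in terms of departure from normality \cite{henrici,gil}, whose short proof we include.

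\begin{lemma}\label{lem3}
If $\dist(z,[-1,1])\ge\delta>0$, then $|F_c(z)|\le\sqrt2\,m^{3/2}\delta^{-1}e^{4m/\delta^2}\pi_c$.
\end{lemma}

\begin{proof}
Let $g=g^{c,1}$, so that $g_q\le m\pi_c$. For $i,l\in Z$, put $P_{il}=a_{il}g_l/g_i$ and $b_i=a_{ic}/g_i$. Then $F_c(z)=g_qe_q^T(zI-P)^{-1}b$, and
\[
\sum_{l\in Z}P_{il}+b_i+\gamma_i/g_i=1=\sum_{l\in Z}a_{il}+\sum_{c'\in C}a_{ic'}+\gamma_i .
\]
Sum over $i\in Z$. Using $g_i\le1$ and the symmetry of $A$, we get
\[
\frac12\sum_{i,l\in Z}a_{il}\frac{(g_i-g_l)^2}{g_ig_l}+\sum_ib_i\le m .
\]
Now $(P_{il}-a_{il})^2=P_{il}\,a_{il}(g_i-g_l)^2/(g_ig_l)$, and $P_{il},b_i\le1$. Hence $\|P-A_Z\|_{\rm Fr}^2\le2m$ in the Frobenius norm, and $\|b\|_2^2\le m$.

The matrix $P$ is similar to $A_Z$. Its Schur form is therefore $D+N$, where $D$ is diagonal with entries in $[-1,1]$ and $N$ is strictly upper triangular. We have $2\|N\|_{\rm Fr}^2=\|P-P^T\|_{\rm Fr}^2\le8m$. So $W=(zI-D)^{-1}N$ is strictly upper triangular, with $\|W\|_{\rm Fr}^2\le4m/\delta^2$.

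Let $r_i$ be the Euclidean norm of row $i$ of $W$. Iterating $|(Wx)_i|^2\le r_i^2\sum_{l>i}|x_l|^2$ gives
\[
\|W^k\|^2\le\sum_{i_1<\dots<i_k}r_{i_1}^2\cdots r_{i_k}^2\le\|W\|_{\rm Fr}^{2k}/k!\,.
\]
The Cauchy--Schwarz inequality with weights $2^{-k}$ then gives $\sum_{k\ge0}\|W^k\|\le\sqrt2\exp(\|W\|_{\rm Fr}^2)$. Thus $\|(zI-P)^{-1}\|\le\sqrt2\,\delta^{-1}e^{4m/\delta^2}$, and the lemma follows.
\end{proof}

The order of $R_E$ is decided by the set
\[
\Lambda=\bigcup_{\tau\ge0}\Lambda_\tau,\qquad\Lambda_\tau=\Big\{\frac{\cosh\zeta}{\cosh\tau}:|\Re\zeta|\le\tau/2\Big\}.
\]
Each $\Lambda_\tau$ is a filled ellipse with semi-axes $\cosh(\tau/2)/\cosh\tau$ and $\sinh(\tau/2)/\cosh\tau$. Their union is a lens in the closed unit disc, with tips at $\pm1$ and half-height $1/\sqrt8$.

\begin{theorem}\label{thmE}
If $\kappa\le1/2$, then $R_E(m)=1$. If $\kappa=\infty$, then $R_E(m)=\infty$. If $1/2<\kappa<\infty$, then
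\[
K^{-1}\log(2m)\le R_E(m)\le Km,
\]
and the following hold.
\begin{enumerate}
\item[(a)] If $1\notin\N$, or if $\N\cap\Lambda=\{1\}$, then $R_E(m)=\Theta(\log m)$.
\item[(b)] If $1\in\N$ and $\N$ meets the interior of $\Lambda$, then $R_E(m)=\Theta(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $|z|\ge1$, \eqref{neumann} gives $|F_c(z)|\le\pi_c$, so $\Phi(z)\le1$. This settles the case $\kappa\le1/2$. The case $\kappa=\infty$ and the logarithmic lower bound follow from $R_E\ge R_F$. From now on let $1/2<\kappa<\infty$, and fix $\varepsilon$ as in Theorem \ref{thmF}.

\emph{Step 1: a change of weights.} Fix $c$ and let $g=g^{c,1/m}$. Apply a Doob transform by setting
\[
\mu_i=g_i^2,\quad w_{il}=a_{il}g_ig_l,\quad w_{ic}=a_{ic}g_i,\quad x_i=\frac{[(zI-A_Z)^{-1}a_c]_i}{g_i},\quad x_c=1 .
\]
Since $A_Zg+a_c\le g\le\mathbf 1$, these data satisfy the hypotheses on $w,\mu,x$ in Lemma \ref{lem1}, with $\{c\}$ in place of $C$. Whenever Lemma \ref{lem1} or \ref{lem2} applies at $z$, with exponent $p$, rate $\beta$ and constant $K$, it gives $\pi_c^{2-p}|F_c(z)|^p\le Ke^{-\beta d}$. If $p\ge4$, concavity then yields
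\begin{equation}\label{p4}
\Phi(z)\le(Ke^{-\beta d})^{2/p}\sum_c\pi_c^{1-4/p}\le(Km^2e^{-\beta d})^{2/p}.
\end{equation}

Let $z\in\N$ have $|z|<1$, and choose $\phi$ with $\Re(e^{j\phi}z)\ge h_\varepsilon(\phi)$. If $\sin^2\phi\le1/2$, then Lemma \ref{lem2} applies with $p\ge4$. So $\Phi(z)\le1$ once
\begin{equation}\label{dlog}
d\ge\varepsilon^{-1}\log(16m^2/\varepsilon^2).
\end{equation}
Otherwise $\dist(z,[-1,1])\ge h_\varepsilon(\phi)-|\cos\phi|\ge\varepsilon^2/4$. It remains to bound $\Phi$ on the compact set
\[
\N_0=\{z\in\N:|z|\le1,\ \dist(z,[-1,1])\ge\delta\},\qquad\delta=\varepsilon^2/4 .
\]

\emph{Step 2: the linear upper bound.} On $\N_0$, Lemma \ref{lem3} and \eqref{CT} give
\[
\Phi(z)\le\max_c\frac{|F_c(z)|}{\pi_c}\sum_c|F_c(z)|\le Km^2\exp(4m/\delta^2-\delta d/4).
\]
This is at most one when $d\ge Km$.

\emph{Step 3: proof of (a).} If $1\notin\N$, then $\N$ has positive distance from $[-1,1]$. By \eqref{CT}, the uniform weights $\pi_c=1/m$ satisfy \eqref{Phi} when $d\ge K\log(2m)$.

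Suppose instead that $\N\cap\Lambda=\{1\}$, and let $z=x+jy\in\N_0$. Put $\xi=\cos^2\phi$ and $X=1/\cosh^2\tau$. The squared support function of $\Lambda_\tau$ in direction $\phi$ is
\[
\frac{|\cosh(\tau/2+j\phi)|^2}{\cosh^2\tau}=X\xi+\frac{\sqrt X-X}{2}.
\]
Consider the continuous function
\[
\Psi(\xi,X)=\big(|x|\sqrt\xi+|y|\sqrt{1-\xi}\big)^2-X\xi-\frac{\sqrt X-X}2\qquad\text{on }[0,1]^2 .
\]
It is concave in $\xi$ and convex in $X$. Since $z$ is nonzero and lies in no $\Lambda_\tau$, we have $\max_\xi\Psi(\xi,X)>0$ for every $X$. By the minimax theorem, a single $\xi$ has $\min_X\Psi(\xi,X)>0$. Hence some $\phi$ satisfies
\[
\Re(e^{j\phi}z)>h_*(\phi):=\sup_{\tau\ge0}\frac{|\cosh(\tau/2+j\phi)|}{\cosh\tau}.
\]
The gap $\sup_\phi[\Re(e^{j\phi}z)-h_*(\phi)]$ is Lipschitz in $z$. It therefore exceeds a fixed $\beta\in(0,1]$ throughout $\N_0$. Also
\[
|\cosh(\tau/2+\beta/4+j\phi)-\cosh(\tau/2+j\phi)|\le(e^{\beta/4}-1)\cosh(\tau/2)\le(\beta/2)\cosh\tau .
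\]
So Lemma \ref{lem1} applies with $p=4$, $h=h_*(\phi)+\beta/2$ and $\eta=2\beta$, and its constant is at most $4e/\beta^4$. By \eqref{p4}, $\Phi\le1$ on $\N_0$ when $d\ge K\log(2m)$.

\emph{Step 4: proof of (b).} We build a network and a two-tone input. The first tone reaches the target with an exponentially small loss. The second tone is weak at the target, but it more than replaces the lost energy.

Let $z(j\omega_0)=1$, and let $z=z(j\omega)$ be an interior point of $\Lambda$. Then $z$ is not real, so $\omega\notin\{0,\pm\omega_0\}$. A slightly larger multiple of $z$ still lies in $\Lambda$, and hence
\[
z=\cosh\zeta/\cosh\tau,\qquad0\le\Re\zeta<\tau/2,
\]
for some $\tau>0$. Put $a=1/(2\cosh\tau)$, $\rho=1-2a$ and $\delta_1=\dist(z,[-1,1])$. For an integer $J$, define $\rho'=(1/\rho+3/J)^{-1}$, and define $\tau'>0$ by $2a\cosh\tau'=2a+\rho'$. As $J\to\infty$ we have $\tau'\to\tau$. Fix $J$ with $\tau'>2\Re\zeta$.

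Take a path $q=v_0,v_1,\dots,v_d=c_0$ with weights $a$. Give $c_0$ leakage $1/2$, and give all other vertices none. For each $i<d$, add $J$ \emph{side vertices} and $N$ \emph{strands}. A strand is a path of $d$ vertices with weights $1/4$. Its first vertex is joined to $v_i$ with weight $\rho/N$. Its last vertex is joined to each of the $J$ side vertices of $v_i$ with weight $1/(2N)$. Let $C$ consist of $c_0$ and all side vertices. Then $|C|=Jd+1$, and $q$ is at distance $d$ from $C$. We will let $N\to\infty$ with $d$ fixed.

Regard the edge weights as conductances. Let $\psi$ be the potential obtained by holding $c_0$ at $1/2$ and connecting each side vertex to ground through a unit conductance. Then $0<\psi\le1/2$. The branch from $v_i$ to ground has resistance $1/\rho+4(d-1)/N+3/J$, which tends to $1/\rho'$. Therefore
\begin{equation}\label{psi}
\psi_{v_i}\longrightarrow\frac{\cosh((i+\frac12)\tau')}{2\cosh((d+\frac12)\tau')},
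\end{equation}
and the potentials of the side vertices also have positive limits. Define
\[
I_c=\psi_c\ \text{ for side vertices},\qquad I_{c_0}=\tfrac14-a\big(\tfrac12-\psi_{v_{d-1}}\big)\in[\rho/4,\,1/4].
\]
Thus $0<I_c\le\psi_c$ on $C$. The grounding of the side vertices served only to define $\psi$. To complete the network, join the source to each $c\in C$ with weight $a_{oc}=I_c/(N-1+\psi_c)$. The degree bound holds for large $N$. By construction, the vector equal to $N$ at the source and to $1-\psi$ elsewhere satisfies $x_i=(Ax)_i$ for every $i\ne o$.

Prescribe $y_o(t)=N\big(\chi(t)+\sqrt2\,\delta_1\cos\omega t\big)$ for large $t$. Here $\chi=1$ if $\omega_0=0$, and $\chi(t)=\sqrt2\cos\omega_0t$ otherwise. For $i\ne o$, the long-run mean square of $y_i$ is
\[
(1-\psi_i)^2+|x_i|^2,\qquad x=\delta_1(zI-A')^{-1}\sum_cNa_{oc}e_c,
\]
where $A'$ is $A$ with the source removed.

As $N\to\infty$, we have $Na_{oc}-I_c\to0$. The entries of $A'$ that join strands to other vertices form a matrix of Frobenius norm $O(N^{-1/2})$. With or without these entries, the resolvent at $z$ has norm at most $1/\delta_1$. So we may delete them when computing the limit of $x$. This decouples the path and each side vertex. In the limit, $|x_c|\le I_c\le\psi_c$ for all $c\in C$, so each cutset vertex has mean square at most $(1-\psi_c)^2+\psi_c^2<1$.

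On the path, the limit satisfies $zx_{v_i}=a(x_{v_{i-1}}+x_{v_{i+1}})$ for $i<d$, with $x_{v_{-1}}=x_{v_0}$. Hence
\[
x_{v_i}=x_q\cosh((i+\tfrac12)\zeta)/\cosh(\zeta/2),
\]
where $\cosh(\zeta/2)\ne0$ because $z$ is not real. The equation at $c_0$ has forcing term $\delta_1I_{c_0}\ge\delta_1\rho/4$, and so $|x_q|\ge K^{-1}e^{-d\Re\zeta}$. By \eqref{psi}, the limiting mean square at $q$ is at least
\[
1-Ke^{-\tau'd}+K^{-1}e^{-2d\Re\zeta}.
\]
This exceeds one for all large $d$. For each such $d$, inequality \eqref{E} fails when $N$ and then $T$ are large. Thus $R_E(Jd+1)>d$.
\end{proof}

\begin{remark}
The violations in case (b) are small once the logarithmic layer is passed. Assume \eqref{dlog}, and treat the frequencies in $\N_0$ by \eqref{CT}. Then \eqref{E} holds with its right side multiplied by $1+6m\delta^{-2}e^{-\delta d/2}$. If $1\in\N$ and $\N$ touches the boundary of $\Lambda$ elsewhere without entering its interior, we have not determined where $R_E(m)$ lies between $\log m$ and $m$.
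\end{remark}

\subsection{Peak Values and Other Norms}

For norms other than $L_2$, the remaining task is to compare impulse responses. Suppose that $1/G(s)=bs+O(s^2)$ at the origin, where $b\neq0$. Condition \eqref{sync} forces $b>0$. Let $f_c$ and $f_c^0$ be the impulse responses of $F_c(z(s))$ and $F_c(1+bs)$. The second family belongs to first-order consensus on the same graph. Its members are nonnegative and have total integral at most one.

\begin{theorem}\label{thmL}
Suppose that the only pole of $G$ on the imaginary axis is a simple pole at the origin. There is a $K$ such that, whenever $d\ge K\log^2(2m)$,
\[
\sum_{c\in C}\|f_c-f^0_c\|_{L_1}\le\frac{K\log^2(2md)}d .
\]
Consequently, for every input, every $T$ and every $1\le r\le\infty$,
\begin{equation}\label{Lr}
\|y_q\|_{L_r[0,T]}\le\Big(1+\frac{K\log^2(2md)}d\Big)\max_{c\in C}\|y_c\|_{L_r[0,T]} .
\end{equation}
If also $\kappa>1/2$, then for $r=\infty$ there is no distance at which the factor in \eqref{Lr} can be replaced by one for all networks, even with $m=1$.
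\end{theorem}

\begin{proof}
Rescale time so that $b=1$. Let $F=(F_c)_{c\in C}$ and $\Delta(s)=F(z(s))-F(1+s)$, and write $\|\cdot\|_1$ for the $\ell_1$ norm over $C$. We bound $\Delta$ on discs centered at $j\omega$, $\omega>0$.

\emph{Low frequencies.} Let $\omega\le e^{-4}$ and $p=\log(m/\omega)\ge4$. Choose $\phi$ with $\sin\phi=-\sqrt{2/p}$ and $\cos\phi>0$. If $|\lambda-j\omega|\le\omega/(2\sqrt p)$, then
\[
\Re\big(e^{j\phi}(1+\lambda)\big)\ge\cos\phi+\frac{0.9\,\omega}{\sqrt p}\ge\cos\phi+\frac{\omega}{p\cos\phi}\ge h_{\sqrt\omega}(\phi).
\]
Apply Lemma \ref{lem2} with $\varepsilon=\sqrt\omega$, and maximize over data with $|x_c|=1$. This gives $\|F(1+\lambda)\|_1\le(16m/\omega)^{1/p}\le2e$.

Suppose that $\omega\sqrt p$ is below a small constant depending on $G$, and let $|s-j\omega|\le\omega/(8\sqrt p)$. The points $s$ and $1/G(s)$ then lie within $\omega/(4\sqrt p)$ of $j\omega$, and they differ by at most $K\omega^2$. Cauchy's estimate for $F'$ yields
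\begin{equation}\label{low}
\|\Delta(s)\|_1\le K\omega\sqrt p .
\end{equation}

\emph{High frequencies.} Since $G$ is strictly proper, there is an $\omega_1$ such that $|z(s)|$ and $|1+s|$ are at least $2\omega/\omega_1$ when $\omega\ge\omega_1$ and $|s-j\omega|\le\omega/2$. By \eqref{neumann},
\begin{equation}\label{high}
\|\Delta(s)\|_1\le2(2\omega/\omega_1)^{-d}.
\end{equation}

\emph{Middle frequencies.} There is an $\alpha>0$ such that $z(s)$ and $1+s$ are at distance at least $\alpha\omega$ from $[-1,1]$ when $\omega\le4\omega_1$ and $|s-j\omega|\le\alpha\omega$. This follows from the expansion of $1/G$ near the origin, and from compactness elsewhere. We may assume $4\alpha\omega_1\le1$. By \eqref{CT},
\begin{equation}\label{mid}
\|\Delta(s)\|_1\le K\sqrt m\,\omega^{-1}e^{-\alpha\omega d/4}.
\end{equation}

\emph{Summation.} Split $\Delta(j\omega)$ by a smooth dyadic partition of unity, with the $n$th piece supported in $2^{n-1}\le|\omega|\le2^{n+1}$. Suppose that $\|\Delta\|_1\le B$ on the disc of radius $|\omega|/Q$ around each point of this band, with $Q\ge1$. By Cauchy's estimates and two integrations by parts, the inverse Fourier transform of the piece has $\ell_1$ norm at most $KB2^n\min\{1,Q^2/(2^nt)^2\}$ at time $t$. The time integral of this bound is at most $KBQ$.

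Let $\omega_*=K_1\log(2md)/d$, with $K_1$ large. If $d\ge K\log^2(2m)$ and $K$ is large enough, then \eqref{low} applies for all $\omega\le4\omega_*$. The bands with $2^n\le2\omega_*$ therefore contribute at most
\[
K\sum_{2^n\le2\omega_*}2^n\log(m/2^n)\le K\log^2(2md)/d .
\]
By \eqref{mid} and \eqref{high}, the other bands contribute at most $K\sqrt m\,d\,(2md)^{-\alpha K_1/4}+K2^{-d}\le K/d$. This proves the first assertion. Inequality \eqref{Lr} follows from \eqref{rep} and Young's convolution inequality.

\emph{The factor cannot be one.} Let $z\in\N$ have $|z|<1$. Take a path of length $d$ from $q$ to $c$ with weights $a$, and join the source to $c$. Choose leakages so that $A_Z$ has zero diagonal. Then $F_c(z)=a^d/\det(zI-A_Z)$, so $|F_c(z)|>F_c(1)$ for small $a$. Hence $f_c(t_0)<0$ for some $t_0>0$.

Replace each leakage $\gamma_i$ by $N$ pendant vertices, attached with weights $\gamma_i/N$. The new off-diagonal entries have norm $O(N^{-1/2})$. Moreover $f_c(t_0)=e_q^Tk(A_Z)a_c$, where $k(\xi)$ is the impulse response of $1/(z(s)-\xi)$ at time $t_0$, an entire function of $\xi$. So $f_c(t_0)<0$ still holds for large $N$. There is now no leakage, so $\int f_c=F_c(1)=1$, and therefore $\|f_c\|_{L_1}>1$. Since $y_c$ can be prescribed, some input makes the peak of $y_q$ exceed that of $y_c$.
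\end{proof}

\section{Example}

Consider the planar agent $G(s)=1/(Ms^2+Bs)$ with $M,B>0$, which is the example of \cite{rsx}. Here $\kappa=M/B^2$, and $\N$ is the parabola $x=1-\kappa y^2$. On this parabola $x^2+2\kappa y^2=1+(1-x)^2$. So for $\kappa>1/2$, Theorem \ref{thmF} applies with $\varepsilon=1/\sqrt{2\kappa}$.

On a filled ellipse with horizontal semi-axis $\alpha_1<1$ and vertical semi-axis $\alpha_2$, the minimum of $(1-x)/y^2$ is $(1+\sqrt{1-\alpha_1^2})/(2\alpha_2^2)$. Applying this to $\Lambda_\tau$, with $v=1/\cosh\tau$, shows that the parabola enters the interior of $\Lambda$ exactly when $\kappa$ exceeds
\[
\kappa_*=\min_{0<v<1}\frac{1+\sqrt{1-(v+v^2)/2}}{v-v^2}\approx7.10 .
\]
For $\kappa<\kappa_*$ it meets $\Lambda$ only at $1$. The resulting thicknesses are listed below, together with those of a double integrator with relative damping.

\begin{center}
\begin{tabular}{|l|c|c|}
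\hline
Agent & $R_F(m)$ & $R_E(m)$\\ \hline
Planar, $M/B^2\le1/2$ & $1$ & $1$\\
Planar, $1/2<M/B^2<\kappa_*$ & $\Theta(\log m)$ & $\Theta(\log m)$\\
Planar, $M/B^2>\kappa_*$ & $\Theta(\log m)$ & $\Theta(m)$\\
$G(s)=(1+s)/s^2$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\end{center}

The condition of \cite{rsx} covers the first row. The next two rows show that any positive absolute damping confines amplification to a layer whose thickness is independent of the size of the network.

\section{Applications of the Layer Thickness Analysis}

\subsection{Locating Forced Oscillations}

Lemma \ref{lem2} allows the numbers $z_i$ to differ, so it also applies to heterogeneous networks. Consider the linear swing model
\[
M_i\ddot y_i+B_i\dot y_i=\sum_{l\ne i}k_{il}(y_l-y_i)+u_i
\]
on a connected graph with symmetric weights $k_{il}\ge0$. Assume that $0<M_i\le M$, $B_i\ge B>0$ and $\sum_lk_{il}\le k$ at every node. Put $\varepsilon=\min\{1,B/\sqrt{2kM}\}$.

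\begin{corollary}\label{cor}
Let $m$ nodes be forced by nonzero sinusoids of a common frequency $\omega>0$. Then every node of largest steady-state amplitude lies within distance $\varepsilon^{-1}\log(16m/\varepsilon^2)$ of a forced node.
\end{corollary}

\begin{proof}
Let $C$ be the set of forced nodes and $Z$ its complement. Form $A$ from the weights $k_{il}/k$. The complex amplitudes satisfy \eqref{eqn} with $w=A$, $\mu_i=1$ and $z_i=1-M_i\omega^2/k+jB_i\omega/k$. All the $z_i$ lie in the quadrant
\[
\{x+jy:\ x\ge1-M\omega^2/k,\ y\ge B\omega/k\}.
\]
There $y^2/\varepsilon^2\ge2M\omega^2/k\ge2(1-x)$, so the quadrant is disjoint from $\mathcal E_\varepsilon$. A line separates these two convex sets. It is not vertical, because their projections on the real axis overlap. So Lemma \ref{lem2} applies. At a node $q$ beyond the stated distance, it gives $|x_q|\le\vartheta\max_{c\in C}|x_c|$ for some $\vartheta<1$. The response is not identically zero, so $q$ does not have the largest amplitude.
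\end{proof}

Resonance can move the largest oscillation away from its source \cite{huang}. Corollary \ref{cor} limits how far it can move in this model, uniformly in the frequency and the graph.

For one source, the radius is optimal up to the logarithm. Take identical machines on a path of length $d$, with weights $1/2$ and $k=1$, forced at one end. The amplitude ratio between the far end and the forced end is $\prod_l|\nu_l/(\nu_l-M\omega^2+jB\omega)|$, where $\nu_l=1-\cos\frac{(2l-1)\pi}{2d+1}$ for $1\le l\le d$. Each factor exceeds one at small $\omega$ if $\nu_1>B^2/(2M)$. For small $\varepsilon$, this holds for $d$ up to a constant multiple of $1/\varepsilon$. So a node at that distance can oscillate more strongly than the source.

\subsection{Sensor Placement}

Suppose that each node of \eqref{model} can be measured in additive noise of a common intensity, as in \cite{sr}. The signal-to-noise ratio at a node is then proportional to its output energy. Let $C$ separate a region from all possible input locations, and let $\kappa<\infty$. By Theorem \ref{thmE}, for every input and observation window $[0,T]$, a sensor in the region at distance at least $R_E(|C|)$ from $C$ is matched or beaten by some sensor on $C$. The search for the best single sensor in the region can therefore be restricted to the cutset and its layer. For a single tone in steady state, the logarithmic layer of Theorem \ref{thmF} is enough.

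\section{Conclusions}

For identical single-input single-output agents that synchronize on all connected undirected graphs within a degree bound, a finite passivity shortage is necessary and sufficient for the cutset inequalities \eqref{F} and \eqref{E} to hold beyond a distance independent of network size. When the local condition of \cite{rsx} fails, this distance is logarithmic in the cutset size for frequency responses. For energy it is logarithmic or linear, except in a tangency case where we have only these two bounds. That case, exact inequalities in $L_r$ for $1<r<\infty$ with $r\ne2$, and agents with vector outputs remain open.

\end{document}
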